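# The minimal order of a stable visual SLAM observer without persistent excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many states an observer needs for monocular simultaneous localization and mapping (SLAM) when each of the $n$ landmarks is only interval excited. Velocities and bearings are exact, and the initial pose is known. The observer may be any locally Lipschitz differential equation on a manifold. It must converge, and be stable in the sense that a small initialization error leaves a small ultimate map error. If $n\ge3$ landmarks with pairwise non-parallel initial bearings are always visible, the minimal order is $n+9$. If landmarks may disappear and reappear, but none is seen from opposite directions before it is excited, it is $7n+6$. Without this restriction it is $9n+6$. We give exponentially convergent observers of these three orders. The lower bounds are topological, and the gap between seven and nine comes from the projective plane of lines of sight.

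## I. Introduction

In visual SLAM a robot estimates its pose and the positions of landmarks from its velocities and the bearings given by one camera. A single bearing contains no depth, so every recursive solution relies on a condition on the motion. Most observers with convergence guarantees assume persistency of excitation (PE) or uniform observability [4]–[7]. This includes the recent reduced-order designs for visual-inertial odometry in [8].

Yi, Jin, Wang, Shi and Manchester [1] showed that interval excitation (IE) suffices. They combined a parameter estimation-based observer (PEBO) [9] with dynamic regressor extension and mixing (DREM) [10], so that the robot may stop once it has gathered some parallax. Intermittent visibility is modelled explicitly in [2], and a range-based design under IE is given in [3].

These observers have to remember the excitation, which takes states. The mapping stage of [1] has sixteen per landmark, counting six for a symmetric matrix. The design in [3] has four scalar states per landmark together with vector-valued filters. Accumulating the normal equations of least squares, in the manner of [11], takes nine. It is natural to ask how many are necessary. To the best of our knowledge this question has not been studied for visual SLAM.

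For the convergent and stable Lipschitz observers of Section II, our contributions are the following.

- **C1** Under permanent visibility, which is the measurement model of [1], the minimal order is $n+9$, provided $n\ge3$ and the initial bearings are pairwise non-parallel. Beyond the pose and one depth per landmark, removing PE costs three states for the whole map.
- **C2** Under intermittent visibility the minimal order is $7n+6$ if no landmark is seen from opposite directions before it is excited, and $9n+6$ otherwise. Thus least squares has the optimal order only in the last case.
- **C3** In all three cases, each degree of freedom allowed in the initial state raises the minimal order by exactly one.

The Borsuk–Ulam theorem is a classical source of lower bounds for continuous encodings [13], and invariance of domain is used for recurrent memories in [14]. The combinatorial property of the six-vertex projective plane that we use is known from the theory of non-embeddability [15]. What is new in the lower bounds is the realization of such obstructions by camera motions.

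Section II formulates the problem. Section III contains the observers and the lower bounds. Section IV gives examples, and Section V concludes.

## II. Problem Formulation and Preliminaries

### A. Notations

We follow [1]. A pose is $X=\mathcal T(R,x)\in SE(3)$, and $U^\vee\in\mathfrak{se}(3)$ is the twist of $U=\mathrm{col}(\Omega,v)$. We write $a_\times b=a\times b$, $\Pi_a=I-aa^\top/|a|^2$ and $c^+=\max\{c,0\}$. The Euclidean and induced norms are $|\cdot|$, the maximum norm is $|\cdot|_\infty$, and $\mathrm{adj}$ is the adjugate.

We need a theorem of Conner and Floyd [16, Sec. 33], also stated in [17]. Let $\mathcal M$ be a smooth manifold with $\dim\mathcal M\le d-1$. If a continuous map $S^{d-1}\to\mathcal M$ induces zero on $H_{d-1}(\cdot\,;\mathbb Z_2)$, then it identifies a pair of antipodal points. A map that extends to the ball satisfies the hypothesis, which gives the following.

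**Lemma 1.** If $f:[-1,1]^d\to\mathcal M$ is continuous and $\dim\mathcal M<d$, then $f(p)=f(-p)$ for some $p$ with $|p|_\infty=1$.

### B. Kinematic model and minimal order problem

The robot and the landmarks obey
$$\dot x=Rv,\qquad \dot R=R\Omega_\times,\qquad \dot z_i=0,\quad i=1,\dots,n,\tag{1}$$
with $U$ bounded and piecewise continuous. As in [1], the initial pose fixes the inertial frame, and we take $X(0)=I_4$. The ranges $r_i=|z_i-x|$ never vanish. The measurements are $U$ and $Y=(y_1,\dots,y_n)$, where
$$y_i=\sigma_iR^\top\frac{z_i-x}{r_i}.\tag{2}$$
The visibility $\sigma_i(t)\in\{0,1\}$ is any right-continuous signal with finitely many switches in bounded intervals. A *run* is a choice of the map $Z=\mathrm{col}(z_1,\dots,z_n)$, of $U$ and of the $\sigma_i$.

**Definition 1.** Landmark $i$ is *excited at time $t$* if
$$W_i(t):=\int_0^t\sigma_i\,\Pi_{z_i-x}\,d\tau\succ0 .$$
A run is *IE* if every landmark is excited at some time. ◁

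This is the IE condition of [1], [2]. The kernel of $W_i(t)$ is $\mathbb R^3$ if the landmark has not been seen, a line if all its sightings were parallel to that line, and $\{0\}$ otherwise.

We consider three nested classes of IE runs.

- $\mathcal C_{\rm perm}$: all $\sigma_i\equiv1$, and the $y_i(0)$ are pairwise non-parallel. Here $n\ge3$.
- $\mathcal C_{\rm one}$: whenever $W_i(t)$ is singular, the nonzero values of $Ry_i$ on $[0,t)$ contain no antipodal pair. This holds, for instance, when each landmark can be seen only from an open half-space whose boundary contains it.
- $\mathcal C_{\rm all}$: all IE runs.

An *observer* is a system
$$\dot\eta=F(t,\eta,Y,U),\qquad(\hat X,\hat Z)=H(t,\eta,Y,U)\tag{3}$$
on a smooth manifold $\mathcal M$ without boundary. Its *order* is $\dim\mathcal M$. The field $F$ is continuous, and locally Lipschitz in $\eta$, locally uniformly in the other arguments. The map $H$ is arbitrary.

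**Definition 2.** A point $\eta_0\in\mathcal M$ is *admissible* for a class $\mathcal C$ if the following hold for each run in $\mathcal C$.

- **P1** (Convergence) The solution from $\eta_0$ exists for all $t\ge0$, and $|\hat X-X|+|\hat Z-Z|\to0$.
- **P2** (Stability) Solutions starting near $\eta_0$ exist for all $t\ge0$, and $\limsup_{t\to\infty}|\hat Z(t)-Z|\to0$ as $\eta(0)\to\eta_0$. ◁

No uniformity over the runs is required.

**Problem 1** (*minimal order*). For each class $\mathcal C$, find the least order $m(\mathcal C)$ of an observer that has an admissible initial state.

On a bounded time interval, convergence and continuity of measurements will mean uniform boundedness together with convergence and continuity in $L^1$. By Gronwall's inequality, solutions of (3) are unique forwards and backwards in time, and depend continuously on the initial state and the measurements.

## III. Main Results

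### A. Key algebraic identities

All our observers contain the dynamic extension of [1],
$$\dot X_e=X_eU^\vee,\qquad X_e=\mathcal T(Q,\xi),\qquad X_e(0)=I_4,\qquad\hat X=X_e.\tag{4}$$
For any initial value we have $X_e(t)=X_e(0)X(t)$. Put $b_i=Qy_i$ and $z_i^v=\xi(0)+Q(0)z_i$. While landmark $i$ is visible,
$$z_i^v=\xi+r_ib_i,\qquad \dot r_i=-y_i^\top v.\tag{5}$$
With the nominal initial value, $\hat X=X$ and $z_i^v=z_i$. Moreover $z_i^v\to z_i$ as $X_e(0)\to I_4$, so it suffices to prove P2 with $z_i^v$ in place of $z_i$.

The second equation in (5) is integrated in [3] to obtain $r_i(t)-r_i(0)$. We shall instead store $r_i(t)-\omega_ir_i(0)$ and steer $\omega_i$ from one to zero. To this end $r_i(0)$ must be recoverable from the stored number. For $p,b\in\mathbb R^3$ and $\omega\in\mathbb R$, define
$$\begin{aligned}\beta&=\omega b^\top p,&\ell&=\sqrt{\big(\beta^2+(1-\omega^2)|p|^2\big)^+},\\ \Delta&=|\ell^3-\beta\ell^2|,&\mathcal Y&=\ell^2|p|^2 .\end{aligned}\tag{6}$$
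Both $\Delta$ and $\mathcal Y$ are locally Lipschitz in $(p,b,\omega)$.

**Lemma 2.** Let $|b|=1$ and $\omega\in[0,1]$, and let $\vartheta$ satisfy
$$\vartheta=|p+\omega\vartheta b|.\tag{7}$$
Then $\mathcal Y=\Delta\vartheta$ and $\Delta\ge(1-\omega)^5\vartheta^3$. Furthermore $\Delta>0$ if $p\neq0$. For $\omega<1$, equation (7) has exactly one solution for every $p$.

*Proof.* The triangle inequality gives $|p|\ge(1-\omega)\vartheta$. If $p=0$, then $\Delta=\mathcal Y=0$ and $(1-\omega)\vartheta=0$, so the first two claims hold.

If $p\ne0$, then $\vartheta>0$, and squaring (7) gives $(1-\omega^2)\vartheta^2-2\beta\vartheta=|p|^2$. The number $c=(1-\omega^2)\vartheta-\beta$ therefore satisfies
$$c^2=\ell^2,\qquad 2c\vartheta=(1-\omega^2)\vartheta^2+|p|^2>0.$$
Hence $c=\ell>0$ and $(\ell-\beta)\vartheta=|p|^2$. It follows that $\Delta\vartheta=\mathcal Y>0$, and
$$\Delta\ge(1-\omega^2)|p|^4/\vartheta\ge(1-\omega)^5\vartheta^3.$$
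Finally, for $\omega<1$ the right side of (7) is a contraction in $\vartheta$. ∎

For $\omega=1$, this is the squaring device of range-difference localization [12].

### B. Landmark observer under permanent visibility

A separate weight $\omega_i$ for each landmark would cost $n$ further states. A common weight could not move while one landmark lacks parallax. We let the weights be the values of one quadratic polynomial in the *index* $i$.

The states are $s\in\mathbb R^3$ and $\psi_1,\dots,\psi_n\in\mathbb R$. Define
$$\omega_i=[\,1\;\;i\;\;i^2\,]\,s,\qquad p_i=\xi+\psi_ib_i,\qquad\kappa=\prod_{l=1}^n\omega_l,$$
and let $\Delta_i,\mathcal Y_i$ be given by (6) at $(p_i,b_i,\omega_i)$. For a gain $\gamma>0$, put
$$g_i=\gamma\Big[\omega_i\prod_{l\ne i}\Delta_l+\kappa\sum_{j\ne i}(i-j)^2\prod_{l\ne i,j}\Delta_l\Big].$$

**Proposition 1** (*One state per landmark*). Consider (4) together with
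$$\begin{aligned}
\dot s&=-\gamma\Big[s\prod_l\Delta_l+\kappa\sum_j\mathrm{col}(j^2,-2j,1)\prod_{l\ne j}\Delta_l\Big],\\
\dot\psi_i&=-y_i^\top v+g_i\mathcal Y_i,\qquad \hat z_i=p_i,
\end{aligned}\tag{8}$$
where $s(0)=\mathrm{col}(1,0,0)$ and $\psi_i(0)=0$. This observer has order $n+9$. For every run in $\mathcal C_{\rm perm}$:

1. (Convergence) $|\hat z_i-z_i|$ is non-increasing and tends to zero exponentially.
2. (Stability) P2 holds.

*Proof.* Multiplying the first equation by $[\,1\;\;i\;\;i^2\,]$ gives
$$\dot\omega_i=-g_i\Delta_i .\tag{9}$$
Since $g_i$ contains the factor $\omega_i$, weights that are all positive remain positive. They are then non-increasing, and $s$ is bounded because $\omega_1,\omega_2,\omega_3$ determine it. Write $\theta_i=|z_i^v|$.

*The nominal solution.* Here $\theta_i=r_i(0)$. Solve the $s$-equation with $p_i$ replaced by $z_i-\omega_i\theta_ib_i$. By the preceding paragraph the solution is global, with $\omega_i\in(0,1]$. With this $p_i$, the number $\theta_i$ solves (7), so $\mathcal Y_i=\Delta_i\theta_i$. By (5) and (9), the function $r_i-\omega_i\theta_i$ then solves the $\psi_i$-equation with zero initial value. Uniqueness yields
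$$\psi_i=r_i-\omega_i\theta_i,\qquad \hat z_i=z_i-\omega_i\theta_ib_i.\tag{10}$$

Fix $i$. By IE, there is a time at which $x\notin\mathbb Rz_i$. The lines $\mathbb Rz_l$ are distinct, so $x$ lies on at most one of them at that time. Choose $j\neq i$ such that $x\notin\mathbb Rz_l$ for all $l\ne j$. For these $l$, the bearing $b_l$ is not parallel to $z_l$, so $p_l\ne0$ and $\Delta_l>0$. Hence $\dot\omega_i<0$ at that time.

Thus all $\omega_i(T)<1$ for some $T$. For $t\ge T$, Lemma 2 gives
$$\dot\omega_i\le-\gamma\,\omega_i\prod_l(1-\omega_l(T))^5\theta_l^3 .$$
Together with (10), this proves the first claim.

*Perturbed solutions.* Let $\tilde\psi_i=\psi_i-r_i+\omega_i\theta_i$. For a small initial perturbation, the solution exists on $[0,T]$ and $\omega_i(T)\in(0,1)$. The number
$$E_i:=\frac{|\tilde\psi_i(T)|}{1-\omega_i(T)}$$
tends to zero with the perturbation.

For $t\ge T$, let $\vartheta_i$ solve (7) at $(p_i,b_i,\omega_i)$. Since $p_i=z_i^v+(\tilde\psi_i-\omega_i\theta_i)b_i$, we have
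$$|\vartheta_i-\theta_i|\le|\tilde\psi_i|+\omega_i|\vartheta_i-\theta_i| .$$
Lemma 2 and (9) give $\dot{\tilde\psi}_i=-\dot\omega_i(\vartheta_i-\theta_i)$, and therefore
$$|\dot{\tilde\psi}_i|\le\frac{-\dot\omega_i}{1-\omega_i}\,|\tilde\psi_i| .$$
So $|\tilde\psi_i|/(1-\omega_i)$ is non-increasing. The solution is global, with $|\tilde\psi_i|\le E_i$ and $\vartheta_i\ge\theta_i-E_i>0$. By Lemma 2 every $\Delta_l$ is bounded away from zero, so $\omega_i\to0$. We conclude that $\limsup|p_i-z_i^v|\le E_i$. ∎

### C. Landmark observers under intermittent visibility

We now treat each landmark separately and omit its index. Note that $b=0$ when it is invisible. The state is a linear equation $w=Az$, where $w\in\mathbb R^3$ and $A$ lies in a linear space $\mathcal A$ of $3\times3$ matrices. We use two designs.

| Design | $\mathcal A$ | $B$ | $\kappa$ |
|---|---|---|---|
| Seven states | $\{aI+u_\times: a\in\mathbb R,\ u\in\mathbb R^3\}$ | $b_\times$ | $(1-a)(1-u^\top u)$ |
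| Nine states | symmetric matrices | $-b_\times^2$ | $\det(I-A)$ |

In both designs $I,B\in\mathcal A$ and $Bz^v=B\xi$. We combine the adjugate mixing of DREM [10] with the current line of sight, by redefining
$$\begin{aligned}
\Delta&=(\det A)^2+|Ab|^2,\\
\mathcal Y&=(\det A)\,\mathrm{adj}(A)\,w+|Ab|^2\xi+b\,(Ab)^\top(w-A\xi).
\end{aligned}$$

**Proposition 2** (*Seven or nine states per landmark*). For $\gamma>0$, consider (4) together with one copy per landmark of
$$\begin{aligned}
\dot A&=\kappa B+\gamma\Delta(I-A),&A(0)&=0,\\
\dot w&=\kappa B\xi+\gamma(\mathcal Y-\Delta w),&w(0)&=0,
\end{aligned}\qquad \hat z=w.\tag{11}$$
The states $A,w$ are bounded on every run. The seven-state design satisfies P1 and P2 on $\mathcal C_{\rm one}$, and the nine-state design satisfies them on $\mathcal C_{\rm all}$. The convergence in P1 is exponential.

*Proof.* Put $\tilde w=w-Az^v$. From (5),
$$\mathcal Y=\Delta z^v+L\tilde w,\qquad L=(\det A)\,\mathrm{adj}(A)+bb^\top A^\top .$$
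Substitution in (11) gives
$$\dot{\tilde w}=\gamma(L-\Delta I)\tilde w.\tag{12}$$
In particular, $w\equiv Az$ on the nominal solution.

*Invariant sets.* In the nine-state design,
$$\dot\kappa=-\kappa\big[\mathrm{tr}(\mathrm{adj}(I-A)B)+3\gamma\Delta\big].$$
Hence $\{0\preceq A\prec I\}$ is forward invariant, and on it $\dot A\succeq\kappa B\succeq0$. In the seven-state design,
$$\dot a=\gamma\Delta(1-a),\qquad\dot u=\kappa b-\gamma\Delta u,\tag{13}$$
so that
$$\tfrac{d}{dt}(1-|u|^2)\ge-2(1-a)(u^\top b)(1-|u|^2).$$
Hence $\{0\le a<1,\ |u|<1\}$ is forward invariant. This proves boundedness. In both designs, the least eigenvalue $\alpha(t)$ of the symmetric part of $A$ is non-decreasing.

*Excitation.* Let $W(T)\succ0$. We claim that $\alpha(T)>0$ on the nominal solution. With nine states, this follows from $A(T)\succeq(\min_{[0,T]}\kappa)W(T)$.

With seven states, suppose $a(T)=0$. By (13), $a=0$ and $\Delta=|u\times b|^2=0$ on $[0,T)$, and $\dot u=\kappa b$. Let $t_0$ be the first time of visibility and let $e=b(t_0)$. Let $(t_0,t_1)\subset(t_0,T)$ be the maximal interval starting at $t_0$ on which $u\ne0$.

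On this interval $\dot u$ is parallel to $u$, so $u=|u|e$ and $b\in\{0,e,-e\}$. Thus $W(t_1)e=0$, and the definition of $\mathcal C_{\rm one}$ excludes $b=-e$. Then $|u|$ is non-decreasing, which forces $t_1=T$. This contradicts $W(T)\succ0$.

*Convergence and stability.* For all sufficiently small initial perturbations, $A(T)$ lies in the invariant set and $\alpha(T)\ge\alpha_0$, for a fixed $\alpha_0>0$. From then on $\gamma\Delta\ge c:=\gamma\alpha_0^6$.

With nine states this gives $|I-A|\le e^{-c(t-T)}$. With seven states it gives $\kappa\le1-a\le e^{-c(t-T)}$ and $|u|\le(1+t-T)e^{-c(t-T)}$. In either case,
$$|I-A(t)|\le(2+t-T)e^{-c(t-T)} .\tag{14}$$

At $A=I$ we have $L-\Delta I=bb^\top-|b|^2I\preceq0$. Since $L-\Delta I$ is polynomial in the bounded variables $A$ and $b$, there is a constant $C$ with
$$\tilde w^\top(L-\Delta I)\tilde w\le C|I-A|\,|\tilde w|^2 .$$
By (12) and (14), the solution is global and $|\tilde w(t)|\le C'|\tilde w(T)|$, with $C'$ independent of the perturbation. Now $\hat z-z^v=\tilde w-(I-A)z^v$, and $\tilde w(T)$ tends to zero with the perturbation. This proves P1 with an exponential rate, and P2. ∎

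### D. Lower bounds on the order

Fix a class $\mathcal C$ and an observer. We first show that a stable observer cannot confuse a history that determines a landmark with one that leaves it undetermined.

**Lemma 3.** Let $\mathcal R$ and $\mathcal R_\tau$, $\tau\in(0,1]$, be runs in $\mathcal C$. Let $\mathcal R$ have map $Z$, and let all $\mathcal R_\tau$ have the same map $Z'\ne Z$. Suppose that, for some $T<T'$, the measurements of $\mathcal R_\tau$

- do not depend on $\tau$ on $[0,T]$,
- converge to those of $\mathcal R$ on $[T,T']$ as $\tau\to0$, and
- equal those of $\mathcal R$ after $T'$.

Then $\mathcal R$ and $\mathcal R_\tau$ lead to different states at time $T$, from any two admissible initial states.

*Proof.* Call the solutions $\eta$ and $\eta^\tau$. If they agree at $T$, then $\eta^\tau(T')\to\eta(T')$. The flow of $\mathcal R$ from $0$ to $T'$ is a local homeomorphism. Hence there are initial states, tending to $\eta(0)$, which $\mathcal R$ carries to $\eta^\tau(T')$.

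From these initial states, the estimates under $\mathcal R$ coincide after $T'$ with those under $\mathcal R_\tau$. By P1 they tend to $Z'$. This contradicts P2 for $\mathcal R$. ∎

A *test family of size $d_1+d_2$* is a family of runs in $\mathcal C$, indexed by $\epsilon\in[0,1]$, $q\in[-1,1]^{d_1}$ and $\mu\in[-1,1]^{d_2}$, with the following properties for some fixed $T_1<T_2$.

- **F1** The measurements on $[0,T_2]$ are continuous in the parameters. After $T_2$ the robot is at rest, and the measurements do not depend on the parameters. The pair $(X(T_2),Z)$ is an injective function of $q$ alone.
- **F2** For $q=0$, the measurements after $T_1$ do not depend on $\mu$. If also $\epsilon=0$, then $\mu$ and $-\mu$ give the same measurements at all times.
- **F3** For $q=0$, $\epsilon>0$ and $|\mu|_\infty=1$, the parameters $\mu$ and $-\mu$ lead to different states at $T_1$, from any two admissible initial states.

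**Lemma 4.** Let $k\ge0$, and let $\eta_0:[-1,1]^k\to\mathcal M$ be continuous and injective, with admissible values. If a test family of size $d_1+d_2$ exists, then $\dim\mathcal M\ge d_1+d_2+k$.

*Proof.* Start the observer at $\eta_0(\lambda)$. Take $q=0$, $\epsilon=0$ and $|\lambda|_\infty=1$. By F2 and uniqueness, $(\mu,\lambda)$ and $(-\mu,-\lambda)$ lead to different states at $T_1$. By compactness we can fix $\epsilon>0$ such that this remains true for all these $\lambda$ and all $\mu$. If $k=0$, take $\epsilon=1$.

Suppose the bound fails. Apply Lemma 1 to $(q,\mu,\lambda)\mapsto\eta(T_2)$. It gives two opposite boundary points with the same state at $T_2$. By F1 their estimates agree from then on, so P1 gives $q=-q=0$.

By F2 and backward uniqueness, the two states also agree at $T_1$. If $|\lambda|_\infty=1$, this contradicts the choice of $\epsilon$. Otherwise $|\mu|_\infty=1$, and it contradicts F3. ∎

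In the next two constructions, $S(\nu)=\{j:\nu_j>0\}$, and $\rho>0$ is a sufficiently small constant. The attitude stays at $I$ until the last manoeuvre. That manoeuvre applies the constant input $U=\rho h$, $h\in[-1,1]^6$, for one unit of time ending at $T_2$. The final pose $\mathcal T(R_h,x_h)$ is then injective in $h$.

**Lemma 5.** $\mathcal C_{\rm perm}$ has a test family of size $n+9$.

*Proof.* Choose pairwise non-parallel points $c_i$ with $|c_i|\ge10$, and a unit vector $x_f$ parallel to none of them. Let $\mu\in[-1,1]^3$ and $q=(h,\zeta)$, with $\zeta\in[-1,1]^n$.

For $j=1,2,3$ in turn, the robot moves from the origin to $\epsilon\mu_j^+c_j/|c_j|$ and back. Each leg takes one unit of time at constant velocity, so $T_1=6$. The robot then moves to $x_f$ and performs the last manoeuvre. The landmarks are
$$z_i=x_h+(1+\rho\zeta_i)R_h(c_i-x_f).$$
They equal $c_i$ for $q=0$, and are close to $c_i$ for all $q$. Hence all the runs lie in $\mathcal C_{\rm perm}$. The final bearings are $(c_i-x_f)/|c_i-x_f|$, whatever the parameters. Thus F1 and F2 hold.

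To check F3, note that $S(\mu)$ and $S(-\mu)$ are disjoint subsets of $\{1,2,3\}$, not both empty. After exchanging $\mu$ and $-\mu$ if necessary, $S(\mu)\neq\emptyset$ and $S(-\mu)$ has at most one element. So there is an $i$ with
$$S(-\mu)\subseteq\{i\},\qquad S(\mu)\setminus\{i\}\ne\emptyset .$$
Under $\mu$, landmark $i$ is excited at $T_1$. Under $-\mu$, the robot has not left the line $\mathbb Rc_i$ by that time.

Give both histories a new continuation after $T_1$. The robot makes a unit excursion along $\mathbb Rc_i$ and returns, which excites all other landmarks. It then makes an excursion of length $\tau$ perpendicular to $c_i$, returns, and rests at the origin. Each leg again takes one unit of time.

Let $\mathcal R$ be the $\mu$-history continued with $\tau=0$. Let $\mathcal R_\tau$ be the $(-\mu)$-history continued with $\tau>0$, and with $c_i$ replaced by $2c_i$. All these runs lie in $\mathcal C_{\rm perm}$. The replacement changes no measurement while the robot is on $\mathbb Rc_i$. Lemma 3 now gives F3. ∎

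**Lemma 6.** $\mathcal C_{\rm one}$ and $\mathcal C_{\rm all}$ have test families of sizes $7n+6$ and $9n+6$, respectively.

*Proof.* We use $N$ unit vectors $e_j$ and a family $\mathcal K$ of subsets of $\{1,\dots,N\}$, closed under taking subsets, such that
$$\text{of any two disjoint subsets of }\{1,\dots,N\}\text{, at least one is in }\mathcal K.\tag{15}$$

*Step 1: the directions.* For $\mathcal C_{\rm all}$, take $N=6$. Let $\pm e_1,\dots,\pm e_6$ be the vertices of a regular icosahedron, where $e_1,\dots,e_5$ are the neighbours of $e_6$ in cyclic order. Two distinct vertices are adjacent exactly when their inner product is positive, and it then equals $1/\sqrt5$.

Give $\pm e_j$ the label $j$. Let $\mathcal K$ consist of the empty set and the label sets of the vertices, edges and triangles. This is the six-vertex triangulation of the projective plane. Each nonempty member of $\mathcal K$ labels exactly one pair of opposite faces. All pairs belong to $\mathcal K$, and its triples are
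$$\{j,j+1,6\},\qquad\{j,j+1,j+3\},$$
with indices other than $6$ taken modulo $5$. A triple containing $6$ that is not in $\mathcal K$ has the form $\{j+2,j+4,6\}$, and its complement is $\{j,j+1,j+3\}$. This proves (15).

For $\mathcal C_{\rm one}$, take $N=4$. Let $e_1,e_2,e_3$ be the vertices of one triangle of the icosahedron, let $e_4=e_1$, and let $\mathcal K$ consist of the subsets of $\{1,2,3\}$. Then (15) is clear. Denote by $\Gamma$ the convex cone spanned by $e_1,e_2,e_3$.

In both cases, define for $\nu\in[-1,1]^N$
$$\begin{aligned}
f_j(\nu)&=\big(\tfrac12-|\nu_j|\big)^+e_j+\sum_l(\nu_j\nu_l)^+\,\mathrm{sgn}(e_j^\top e_l)\,e_l,\\
\chi(\nu)&=\max_{S\notin\mathcal K}\ \min_{l\in S}\nu_l^+ .
\end{aligned}$$
These functions are continuous. Each $f_j$ is even and nonzero, with $e_j^\top f_j\ge|f_j|/\sqrt5$. Also, $\chi(\nu)>0$ exactly when $S(\nu)\notin\mathcal K$.

*Step 2: the runs.* Choose points $c_i$ at distance at least $10$ from each other and from the origin. Let $z_i=c_i+\rho\zeta_i$ with $\zeta_i\in[-1,1]^3$. Put $q=(h,\zeta)$ and $\mu=(\mu^1,\dots,\mu^n)$, with $\mu^i\in[-1,1]^N$. There are $(N+3)n+6$ parameters in $(q,\mu)$.

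For each $i$, writing $\nu=\mu^i$, the robot makes the following stops of unit duration on a fixed timetable.

- For $j=1,\dots,N$, it stops at $c_i-f_j(\nu)/(e_j^\top f_j(\nu))$. Landmark $i$ is visible for the first $\epsilon(\nu_j-\frac12)^+$ units of the stop.
- It stops at $c_i-e_1$ and at $c_i-e_2$. Landmark $i$ is visible for the first $\epsilon\chi(\nu)$ units of each stop.

The $j$-th stop is reached from $c_i-e_j$, and left back to that point, at constant velocity in unit time. These segments lie in a tangent plane of the unit sphere about $c_i$. All other travel follows fixed routes outside the open unit balls about $c_1,\dots,c_n$. The robot is back at the origin at $T_1$.

After $T_1$, it sees each landmark $i$ for one unit of time from both $c_i-e_1$ and $c_i-e_2$. It then returns to the origin and performs the last manoeuvre. Nothing is visible at any other time.

For small $\rho$, all these runs are IE. When $N=4$, every measured inertial bearing has positive inner product with $e_1$, so the runs lie in $\mathcal C_{\rm one}$. Properties F1 and F2 hold by construction, the latter because the path is even in $\mu$.

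*Step 3: the kernels.* Let $q=0$ and $\epsilon>0$, and write $V(\nu)=\ker W_i(T_1)$ when $\mu^i=\nu$. There are three cases.

- If $S(\nu)\notin\mathcal K$, then $\chi(\nu)>0$ and $V(\nu)=\{0\}$.
- If $S(\nu)\in\mathcal K$ and $\max_j\nu_j\le\frac12$, the landmark is not seen and $V(\nu)=\mathbb R^3$.
- If $S(\nu)\in\mathcal K$ and $\max_j\nu_j>\frac12$, the landmark is seen along the vectors
$$f_j(\nu)=\nu_j\sum_{l\in S(\nu)}\nu_l\,\mathrm{sgn}(e_j^\top e_l)\,e_l,\qquad\nu_j>\tfrac12 .$$

In the last case, the signed vertices in the sum span one of the two opposite faces labelled $S(\nu)$. So these vectors are all parallel, and $V(\nu)$ is a line through the relative interiors of those faces. In particular, the line determines $S(\nu)$.

Now let $|\mu|_\infty=1$, and choose $i$ such that $\nu=\mu^i$ has $|\nu|_\infty=1$. The spaces $V(\nu)$ and $V(-\nu)$ are not both $\mathbb R^3$. They are not both $\{0\}$, by (15). They are not the same line, since $S(\nu)$ and $S(-\nu)$ are disjoint. Therefore $V(\nu)\ne V(-\nu)$.

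*Step 4: property F3.* After exchanging $\mu$ and $-\mu$ if necessary, choose a unit vector $e\in V(-\nu)\setminus V(\nu)$. When $N=4$ it can be chosen in $\Gamma$. Choose $e'\in\{e_1,e_2\}$ not parallel to $e$.

Give both histories a new continuation after $T_1$, again outside the open unit balls. The robot sees each landmark $l\neq i$ from $c_l-e_1$ and $c_l-e_2$, and sees landmark $i$ from $c_i-e$, each for one unit of time. It then rests at $c_i-e'$, where landmark $i$ is visible for a time $\tau$. Nothing is visible afterwards.

Let $\mathcal R$ be the $\mu$-history continued with $\tau=0$. It is IE because $V(\nu)\cap\mathbb Re=\{0\}$. Let $\mathcal R_\tau$ be the $(-\mu)$-history continued with $\tau>0$, and with landmark $i$ moved to $c_i+e/2$. It is IE because $e'+e/2$ is not parallel to $e$. When $N=4$, all bearings in these runs lie in $\Gamma$, so the runs are in $\mathcal C_{\rm one}$.

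In $\mathcal R_\tau$, every sighting of landmark $i$ except the last is made from the line $c_i+\mathbb Re$, at distance at least one from $c_i$. Moving the landmark therefore changes only the last sighting. Lemma 3 gives F3. ∎

We can now solve Problem 1.

**Proposition 3** (*Minimal order*). For observers (3) and admissibility in the sense of P1 and P2,
$$m(\mathcal C_{\rm perm})=n+9,\qquad m(\mathcal C_{\rm one})=7n+6,\qquad m(\mathcal C_{\rm all})=9n+6,$$
where $n\ge3$ in the first case and $n\ge1$ in the others. For each class $\mathcal C$, the least order of an observer whose admissible initial states contain an embedded $k$-dimensional cube is $m(\mathcal C)+k$.

*Proof.* Lemmas 4–6 give the lower bounds. Propositions 1 and 2 give the upper bounds, after appending $k$ constant states that do not enter the output. ∎

We close with some remarks on the scope of the result.

- **R1** No observer can be admissible from almost every initial state, even when the six pose states are prescribed. The need to initialize filters carefully under IE was noted for a particular design in [3, Remark 2]. Proposition 3 shows that it applies to every design. A free initial map estimate, as in [1], is obtained by passing $\hat Z$ through a stable first-order filter of unit gain. Its $3n$ extra states are optimal for a $3n$-dimensional family of initial states.
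- **R2** The lower bounds cover time-varying observers that couple all landmarks and have discontinuous outputs. They use P2 and the regularity of $F$. We make no claim for observers with resets, or when P2 is dropped. Lemma 6 also uses arbitrarily short sightings.
- **R3** Minimal order says nothing about persistent noise, and (4) is an open-loop integrator. The exponential rates depend on the run and may be small when the excitation is weak.

## IV. Examples

The following examples are worked out analytically.

*The scenario of [1].* The robot follows a circular arc for 12 s and stops, with six landmarks in view. Suppose their initial bearings are pairwise non-parallel. The dynamic extension and mapping stage of [1] have $6+16\cdot6=102$ states, and least squares with the same extension has $60$. The observer (4), (8) has $15$.

*Why three shared states are needed.* Suppose the robot first moves straight towards landmark $j$. Then $\Delta_j=0$, and (8) gives
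$$\omega_i=1-c\,(i-j)^2$$
for some $c>0$. All other depths have been stored, and the double root records which one is missing. Lemma 5 shows that this record cannot be made smaller once there are three candidates for $j$.

*Why opposite views matter.* Let $\mathbf i,\mathbf j$ be the first two coordinate vectors. Suppose a landmark is seen for one unit of time along $\mathbf i$, then along $-\mathbf i$, then along $\mathbf j$, and is hidden otherwise. Its final Gramian is $\mathrm{diag}(1,2,3)$, so it is excited.

In the seven-state design $a$ stays at zero, while $u$ moves to $\tanh(1)\mathbf i$, back to $0$, and then to $\tanh(1)\mathbf j$. The second view erases the first, and the estimate does not converge. The nine-state design converges on this run. By Proposition 3, no stable redesign with seven or eight states per landmark and six for the pose can handle all of $\mathcal C_{\rm all}$.

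## V. Conclusion

We have found the minimal order of a convergent and stable Lipschitz observer for visual SLAM under IE, in three visibility regimes. With at least three permanently visible landmarks on distinct initial lines of sight, one state per landmark and nine further states suffice. Intermittent visibility raises the cost to seven states per landmark, and opposite views raise it to nine. The minimal order in the presence of unknown velocity biases, or of a minimum duration for each sighting, remains to be determined.
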